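# Limits of functional moving averages and the power of tests for growing order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional moving average (FMA) models are fitted on the premise that, with growing order, they capture more complicated dynamics. This paper determines when that premise is correct in distribution and when its failure can be detected. The weak limits of invertible FMA processes are exactly the sums of an additive, possibly nonlinear, filter of independent noise and an independent stationary infinitely divisible process. If the order may be as large as $\kappa n$, where $n$ is the sample size, then the largest limiting power that a level-$\alpha$ test can guarantee against all other $L^p$-$m$-approximable processes is
$$\min\Big\{1,\frac{\alpha}{\rho(1-\rho)^{(1-\rho)/\rho}}\Big\},\qquad \rho=\frac{(\kappa-1)_+}{\kappa+1}.$$
At the 5% level, a test consistent against all of them exists if and only if $\kappa\le\kappa^*\approx1.29$. The exact power envelope against a single alternative is also derived.

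## 1 Introduction

Linear filters are a standard way to describe serial dependence between curves. Their theory may be found in Bosq [4]. Klepsch and Klüppelberg [11] developed a functional Innovations Algorithm for their prediction. Aue and Klepsch [1] turned this algorithm into an estimation method that fits FMA models of growing order, and Kühnert et al. [12] continued the estimation theory for invertible processes. Diagnostic and specification tests include those of Gabrys and Kokoszka [7] and Cui et al. [6].

The theorems of [1] concern linear processes, but the motivation given there is broader. FMA processes are meant to serve as approximations to the possibly nonlinear $L^p$-$m$-approximable processes of Hörmann and Kokoszka [9]. Two questions arise. Which functional time series can be approximated in distribution by invertible FMA processes? If a series cannot be approximated, how fast may the order grow before a sample no longer reveals this?

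The closest earlier work is that of Bickel and Bühlmann [2, 3]. They described the closure of the real-valued moving averages in the Mallows metric and in total variation, and found that it contains Poisson sums of copies of a stationary process. Such a sum can consist of exactly one copy with probability $1/e$. They concluded that, for unrestricted order, no linearity test of level below $0.36$ has limiting power one. Their device of rare, long-lasting shocks is used below for the approximation of infinitely divisible processes and for the upper bounds on power.

This paper first finds the closure in function space, without moment conditions. There, nonlinear filters occur as limits at a fixed order, and invertibility imposes no restriction. The main results then give the exact limiting power as a function of the ratio of order to sample size, for a known and for an unknown alternative. Most of the work goes into constructing tests that attain the bounds, since this requires control of every FMA process of the permitted order.

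Section 2 introduces the setting. The closure is described in Section 3, and the testing results are stated in Section 4. Section 5 concludes. All proofs are collected in Section 6.

## 2 Setting

Let $H=L^2[0,1]$, with orthonormal basis $(v_i\colon i\in\mathbb N)$. A functional time series is identified with its law on $H^{\mathbb Z}$. Weak convergence means weak convergence of all finite-dimensional distributions, and $*$ denotes convolution. An FMA($q$) process is given by
$$X_t=\varepsilon_t+\sum_{\ell=1}^q\theta_\ell\varepsilon_{t-\ell},\qquad t\in\mathbb Z,$$
with bounded operators $\theta_\ell$ and i.i.d., centered, square-integrable $\varepsilon_t$. It is *invertible* if $X_t=\varepsilon_t+\sum_{\ell\ge1}\pi_\ell X_{t-\ell}$ with $\sum_\ell\|\pi_\ell\|<\infty$. Let $\mathcal M_q$ be the set of laws of invertible FMA processes of order at most $q$.

A process is called *additive* if
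$$A_t=\sum_{\ell\in\mathbb Z}f_\ell(\xi_{t-\ell}),$$
where the $\xi_t$ are i.i.d. in some measurable space, the $f_\ell$ are measurable maps into $H$, and the series converges almost surely in the order $0,1,-1,2,\dots$. It has *finite order* if only finitely many $f_\ell$ are nonzero.

A law on $H^{\mathbb Z}$ is *infinitely divisible* if it has a $k$th convolution root for every $k$. These roots are unique, so they are stationary if the law is. Define
$$\mathcal C=\{a*\lambda\colon a\text{ additive},\ \lambda\text{ stationary and infinitely divisible}\}.$$

Following [9], a process $X_t=f(\xi_t,\xi_{t-1},\dots)$ with $\mathrm E\|X_0\|^p<\infty$, $p\geq 1$, is *$L^p$-$m$-approximable* if
$$\sum_m(\mathrm E\|X_0-X_0^{(m)}\|^p)^{1/p}<\infty .$$
Here $X_0^{(m)}$ results from replacing $\xi_{-m},\xi_{-m-1},\dots$ with independent copies. Such processes are mixing, hence weakly mixing, in the sense of ergodic theory.

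## 3 Limits of FMA processes

The first question has the following answer.

**Theorem 3.1.** *The weak closure of $\bigcup_q\mathcal M_q$ is $\mathcal C$.*

The proof is given in Section 6. It shows that the approximating processes can be chosen with bounded noise and finite-rank operators.

For example, if the $\xi_t$ are i.i.d. uniformly bounded curves, then $\xi_t+\xi_{t-1}^2$ is a limit of invertible FMA(2) processes. The reason is that nonlinear functions of the noise can be stored in directions of very small variance and recovered later by the operators. On the other hand, simple processes are excluded.

**Corollary 3.1.**

*(i) If $X_0$ takes finitely many values, then a stationary process $X$ belongs to $\mathcal C$ if and only if it is additive of finite order.*

*(ii) Let $X_t(s)=\exp\{-(s-U_t)^2\}$, where $(U_t)$ is stationary with values in $[0,1]$. Then $X$ belongs to $\mathcal C$ if and only if the $U_t$ are independent.*

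Thus no sequence of FMA processes converges to this series of curves when the peak times are serially dependent.

## 4 Testing FMA models of growing order

A test is a measurable map $\phi_n\colon H^n\to[0,1]$. It has level $\alpha\in(0,1)$ if $\mathrm E_P\phi_n(X_1,\dots,X_n)\le\alpha$ for all $P\in\mathcal M_{q_n}$.

**Assumption 4.1.** *As $n\to\infty$, $q_n/n\to\kappa\in[0,\infty)$.*

Put
$$\rho=\frac{(\kappa-1)_+}{\kappa+1},\qquad \gamma(\rho)=\sup_{u\ge0}e^{-u}(e^{\rho u}-1)=\rho(1-\rho)^{(1-\rho)/\rho},$$
with the conventions $\gamma(0)=0$ and $\alpha/0=\infty$.

### 4.1 Known alternative

Let $\beta_n(\mu)$ be the supremum of $\mathrm E_\mu\phi_n$ over all tests of level $\alpha$.

**Theorem 4.1.** *Let Assumption 4.1 hold, and let $\mu\notin\mathcal C$ be stationary and weakly mixing. Then*
$$\lim_{n\to\infty}\beta_n(\mu)=\min\{1,e\alpha/\rho\}.$$

The limit does not depend on $\mu$. For $\alpha<1/e$, it equals one exactly when $\kappa\le(1+e\alpha)/(1-e\alpha)$. Letting $\kappa\to\infty$ recovers the constant of Bickel and Bühlmann.

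### 4.2 Unknown alternative

A goodness-of-fit test has to work without knowledge of $\mu$. This changes the answer.

**Theorem 4.2.** *Let Assumption 4.1 hold, let $p\ge1$, and let $\mathcal H_p$ be the set of $L^p$-$m$-approximable laws outside $\mathcal C$. Then*
$$\max_{(\phi_n)}\ \inf_{\mu\in\mathcal H_p}\ \liminf_{n\to\infty}\mathrm E_\mu\phi_n=\min\{1,\alpha/\gamma(\rho)\},$$
*where the maximum is over all sequences of level-$\alpha$ tests and is attained.*

One test is therefore consistent against all of $\mathcal H_p$ if and only if $\gamma(\rho)\le\alpha$. This includes the orders $q_n=o(n)$ used for estimation in [1], and even some orders exceeding the sample size. As $\kappa\to\infty$, the guaranteed power decreases to $\alpha$.

**Table 4.1.** Limiting power for $\alpha=0.05$.

| $\kappa$ | $\le1.29$ | 1.5 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|---|
| Known alternative | 1 | 0.680 | 0.408 | 0.272 | 0.204 | 0.166 |
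| Unknown alternative | 1 | 0.610 | 0.338 | 0.200 | 0.130 | 0.089 |

The optimal tests split the sample into blocks. They reject, with a suitable probability, when all blocks have nearly the same empirical law and this law is close to a prescribed set outside $\mathcal C$. Roughly, an FMA process can produce such a sample only if some shock lasts through the whole sample while no shock starts or ends inside it. At most a fraction $\rho$ of the shocks that meet the sample last through it, and both formulas follow from this constraint.

## 5 Conclusions

Invertible FMA processes approximate in law exactly the additive processes with an independent infinitely divisible component. All other $L^p$-$m$-approximable processes can be detected by a single test, as long as the order stays below an explicit multiple of the sample size.

The tests establish what is attainable, but their calibration rests on compactness and is not explicit. Practical versions remain to be found. It is also left open which functional GARCH processes belong to $\mathcal C$.

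## 6 Proofs

### 6.1 Preliminaries

Sequences of null laws need not be tight, so the path space is compactified. For a countable set $I$, let $\Gamma_I$ be the group of finitely supported rational arrays $x=(x_{t,i}\colon t\in\mathbb Z,i\in I)$. Let $G_I$ be the compact metrizable group of its characters, written additively, and let $e_x(g)$ be the value of $g$ at $x$.

A real array $y$ is identified with the character $x\mapsto\exp(\mathrm i\sum x_{t,i}y_{t,i})$. This map is continuous and injective. Through the coordinates $\langle y_t,v_i\rangle$, it makes $H^{\mathbb Z}$ a Borel subgroup of $G=G_{\mathbb N}$. Write $\Gamma=\Gamma_{\mathbb N}$.

The shift is $(Ty)_t=y_{t+1}$, and it acts on $\Gamma_I$ and $G_I$ so that $e_{Tx}=e_x\circ T$. The laws on $G_I$ form a compact metrizable space, in which convergence is pointwise convergence of $\hat\mu(x)=\int e_x\,d\mu$.

A law $a$ is a *factor* of $\mu$ if $\mu=a*b$ for some law $b$. A *translate* of $a$ is a law $a*\delta_g$. A set $N\subset\Gamma$ is *absorbing* if every $x\in\Gamma$ is an integer multiple of an element of $N$. The following facts are used.

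**(F1)** If $a*b$ is carried by $H^{\mathbb Z}$, then so is a translate of $a$. If $a$ is also carried by $H^{\mathbb Z}$, then so is $b$. This follows from Fubini's theorem.

**(F2)** If $\mu$ is carried by $H^{\mathbb Z}$, then $\hat\mu(x/k)\to1$ as $k\to\infty$, so $\{\hat\mu\ne0\}$ is absorbing. Hence $\mu*\delta_g=\mu$ implies $g=0$.

**(F3)** By the Cauchy–Schwarz inequality and $1-\cos ku\le k^2(1-\cos u)$,
$$|\hat a(x+y)-\hat a(x)\hat a(y)|^2\le(1-|\hat a(x)|^2)(1-|\hat a(y)|^2),\qquad 1-|\hat a(kx)|^2\le k^2(1-|\hat a(x)|^2).$$

**(F4)** On $H$, weak limits of factors of a fixed law are factors of it. If $Z_1,Z_2,\dots$ are independent and the laws of all partial sums are factors of a fixed law, then $\sum_k(Z_k-c_k)$ converges almost surely for suitable constants $c_k$. See Parthasarathy [14, Chapter III] for convergence in law, which for independent series is equivalent to almost sure convergence by the Itô–Nisio theorem.

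**(F5)** Every law on a separable Hilbert space is a total variation limit of centered laws with bounded support. To see this, truncate and then move a small mass to the point that makes the mean zero.

### 6.2 Proof of Theorem 3.1

Call a law $a$ on $G_I$ *$G$-additive* if
$$\hat a(x)=e_x(g)\prod_{r\in\mathcal R}\prod_{s\in\mathbb Z}\hat\sigma_r(T^sx),\qquad\sum_{r,s}|1-\hat\sigma_r(T^sx)|<\infty,\tag{6.1}$$
for countably many laws $\sigma_r$ and some $g=Tg$. By (F3),
$$|\hat a(x+T^ty)-\hat a(x)\hat a(y)|\le2\sum_{r,s}|1-\hat\sigma_r(T^sx)|^{1/2}|1-\hat\sigma_r(T^{s+t}y)|^{1/2}\to0\tag{6.2}$$
as $t\to\infty$. Call $\lambda$ *embeddable* if $\hat\lambda=e^{-\Psi}$, where $e^{-\Psi/k}$ is the transform of a stationary law for every $k$.

**Lemma 6.1.** *Let $P_m$ be laws of $\mathbb R^I$-valued processes $X_t=\sum_\ell f_\ell(\xi_{t-\ell})$ with i.i.d. $\xi_t$, in which each coordinate has finitely many nonzero terms. Suppose that $P_m\to P$ on $G_I$ and that $P_m(|X_{0,i}|\le K)\ge c>0$ for all $m$ and $i$. Then $P=a*\lambda$ with $a$ $G$-additive and $\lambda$ embeddable.*

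**Proof.** Let $F=(f_\ell(\xi_0))_\ell$, which depends on $m$, and let $F'$ be an independent copy. Esseen's form of the Kolmogorov–Rogozin inequality [15, Chapter III] states that, for independent real $Z_\ell$ with independent copies $Z_\ell'$,
$$\sup_z\Pr\Big(z\le\sum_\ell Z_\ell\le z+L\Big)\le C\Big(\sum_\ell\mathrm E\min\{1,(Z_\ell-Z'_\ell)^2/L^2\}\Big)^{-1/2}.$$
Hence $\sum_\ell\mathrm E\min\{1,(F_{\ell,i}-F'_{\ell,i})^2\}$ is bounded in $m$ and $i$.

Let $\tau(u)=\max\{-1,\min\{u,1\}\}$. Subtract constants from the $F_{\ell,i}$ so that $\mathrm E\tau(F_{\ell,i})=0$. This changes the process by a path $g_m$ that is constant in time. Now
$$2\mathrm E\tau(F_{\ell,i})^2=\mathrm E(\tau(F_{\ell,i})-\tau(F'_{\ell,i}))^2\le\mathrm E\min\{4,(F_{\ell,i}-F'_{\ell,i})^2\}.$$
Fix positive summable weights $\omega_i$ and put $w_m(\ell)=\sum_i\omega_i\mathrm E\tau(F_{\ell,i})^2$. Then $\sum_\ell w_m(\ell)\le K_1$ for all $m$. If $\sigma^{(m)}$ is the law of the centered $F$, then
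$$\hat P_m(x)=e_x(g_m)\prod_s\hat\sigma^{(m)}(T^sx),\qquad|1-\hat\sigma^{(m)}(T^sx)|\le C_x\sum_{t\colon x_t\ne0}w_m(t+s).\tag{6.3}$$
The inequality follows from $|e_x(y)-1-\mathrm i\sum x_{t,i}\tau(y_{t,i})|\le C_x\sum\tau(y_{t,i})^2$, with both sums over the support of $x$.

The large factors are now separated from the small ones by a standard concentration-compactness argument. Let $\ell_m^1,\ell_m^2,\dots$ be distinct locations of the successive largest values of $w_m$. Outside the first $R$ of them, $w_m\le K_1/R$. Along a subsequence, each difference $\ell_m^r-\ell_m^{r'}$ is eventually constant or tends to $\pm\infty$. Call $r$ and $r'$ equivalent in the first case, and let $\mathcal R$ contain one index from each class. Along a further subsequence, $g_m\to g$ and $\hat\sigma^{(m)}(T^{\ell_m^r}x)\to\hat\sigma_r(x)$ for all $r\in\mathcal R$ and all $x$.

Let
$$E_{m,R}=\{\ell_m^r+s\colon r\in\mathcal R,\ r\le R,\ |s|\le R\}.$$
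For fixed $R$ and large $m$, different pairs $(r,s)$ give different integers. Therefore (6.3) implies the summability in (6.1).

Put $E_m=E_{m,R_m}$. If $R_m\to\infty$ slowly enough, then for every $x$ the product of $\hat\sigma^{(m)}(T^sx)$ over $s\in E_m$ converges to the double product in (6.1). Likewise, the sum of $1-\hat\sigma^{(m)}(T^sx)$ over $E_m$ converges to $\sum_{r,s}(1-\hat\sigma_r(T^sx))$.

The set $E_m$ eventually contains any fixed neighborhood of each $\ell_m^r$. By (6.3), the terms of
$$\Psi_m(x)=\sum_{s\notin E_m}(1-\hat\sigma^{(m)}(T^sx))$$
thus tend to zero uniformly and have bounded absolute sum. Along a subsequence $\Psi_m\to\Psi$, and the product over $s\notin E_m$ tends to $e^{-\Psi}$.

Each $e^{-\Psi/k}$ is a limit of compound Poisson transforms, hence the transform of a law. Finally, $\Psi(Tx)=\Psi(x)$, because both the sum over all $s$ and the limit of the sum over $E_m$ are invariant under $T$. ∎

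**Lemma 6.2.** *Let $\mu=a*\lambda$ be carried by $H^{\mathbb Z}$, where $a$ is $G$-additive and $\lambda$ is stationary. Suppose that, for every $k$, $\lambda$ is a translate of a $k$th convolution power. Then $\mu\in\mathcal C$.*

**Proof.** Each $\sigma_r$ is a factor of $\mu$. By (F1), there are independent $H^{\mathbb Z}$-valued $F^r$ whose laws are translates of the $\sigma_r$. For finite $E\subset\mathcal R\times\mathbb Z$, the convolution of the laws of $T^sF^r$, $(r,s)\in E$, is a factor of $\mu$, with cofactor carried by $H^{\mathbb Z}$. Hence the convolution of the laws of $F^r_s$, $(r,s)\in E$, is a factor of the law of $X_0$ under $\mu$.

Apply (F4) for each fixed $\ell$. After constants are subtracted, $f_\ell(\xi)=\sum_rF^r_\ell$ converges, where $\xi=(F^r)_r$. Finite convolutions of the laws of distinct $f_\ell(\xi)$ are again factors. By (F4), after a second centering, $A_t=\sum_\ell f_\ell(\xi_{t-\ell})$ converges for i.i.d. copies $\xi_t$ of $\xi$.

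The law $a'$ of $A$ is the limit of the laws of $\sum_{|s|\le R}T^sf(\xi_{-s})$, where $f=(f_\ell)_\ell$. It is therefore a limit of translates of exhausting finite subproducts in (6.1). Since $G$ is compact, $a=a'*\delta_g$ for some $g$. Both $a$ and $a'$ are stationary, so (F2) gives $Tg=g$.

Thus $\mu=a'*\lambda'$, where $\lambda'=\lambda*\delta_g$ is stationary and, by (F1), carried by $H^{\mathbb Z}$. Write $\lambda'=\delta_h*\lambda_k^{*k}$. By (F1), $\lambda_k$ may be taken to be carried by $H^{\mathbb Z}$, and then $h\in H^{\mathbb Z}$. Hence $\lambda'=(\lambda_k*\delta_{h/k})^{*k}$, and $\lambda'$ is infinitely divisible. ∎

**Proof of Theorem 3.1.** Lemmas 6.1 and 6.2 show that every weak limit of FMA laws lies in $\mathcal C$.

For the converse, let $\mathcal D$ be the weak closure of the additive laws of finite order. It is closed under convolution and contains all additive laws.

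Let $\zeta$ have a stationary law $\sigma$, and let $Z$ be an independent Bernoulli variable with mean $u/q$. Take $\xi=(Z,\zeta)$ and $f_\ell(\xi)=Z\zeta_\ell$ for $1\le\ell\le q$. A shock with $Z=1$ overlaps a given window of length $n$ only partly with probability at most $2nu/q$. The number of shocks covering the window is asymptotically Poisson with mean $u$. Letting $q\to\infty$ gives
$$\sum_{k\ge0}e^{-u}\frac{u^k}{k!}\sigma^{*k}\in\mathcal D.$$
For a stationary infinitely divisible $\lambda$, take $u=m$ and $\sigma=\lambda^{*1/m}$. These mixtures converge to $\lambda$ as $m\to\infty$, by the law of large numbers and weak continuity of $s\mapsto\lambda^{*s}$. Hence $\mathcal C\subset\mathcal D$.

It remains to approximate an additive process of finite order, which after a time shift is $A_t=\sum_{\ell=1}^qf_\ell(\xi_{t-\ell})$. By projection and (F5), the $f_\ell$ may be assumed bounded, centered and valued in a finite-dimensional subspace $V$. Choose a linear isometry $U\colon V^q\to H$ with range in $V^\perp$. Let $\mathrm{pr}_\ell$ denote the $\ell$th component, and put
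$$\varepsilon_t=\delta\,U(f_1(\xi_t),\dots,f_q(\xi_t)),\qquad\theta_\ell=\delta^{-1}\mathrm{pr}_\ell U^*.$$
The resulting FMA process is $X_t=A_t+\varepsilon_t$, which tends to $A_t$ as $\delta\to0$. Since $\theta_\ell\theta_{\ell'}=0$, it satisfies $X_t=\varepsilon_t+\sum_\ell\theta_\ell X_{t-\ell}$ and is invertible. ∎

**Proof of Corollary 3.1.** In both parts only necessity needs proof.

(i) The support of a sum of $k$ independent nondegenerate variables has at least $k+1$ points. Hence the infinitely divisible part is constant, and so are all but finitely many $f_\ell$.

(ii) The curves $\exp\{-(\cdot-u)^2\}$, $u\in[0,1]$, form a compact and linearly independent set. If $X_0$ were a sum of two independent nondegenerate variables, its support would contain points with $x_{11}+x_{22}=x_{12}+x_{21}$ and $x_{11}\notin\{x_{12},x_{21}\}$. This contradicts linear independence. So the infinitely divisible part is constant and at most one $f_\ell$ is nonconstant, which makes $X$ i.i.d. ∎

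### 6.3 Upper bounds on power

**Lemma 6.3.** *Let $q\ge n$, and let $\phi$ have level $\alpha$ on $\mathcal M_q$. For every stationary $\mu$ on $H^{\mathbb Z}$ and every $z\in(0,1)$,*
$$\sum_{k\ge1}\binom{q-n+1}{k}z^k(1-z)^{q+n-k}\,\mathrm E_{\mu^{*k}}\phi\le\alpha.$$

**Proof.** Let $U\colon H^q\to H$ be unitary. Let the $\zeta_t$ be independent stretches of length $q$ from $\mu$, and let the $Z_t$ be independent Bernoulli variables with mean $z$, independent of the $\zeta_t$. Put
$$\varepsilon_t=(q+1)Z_tU\zeta_t,\qquad\theta_\ell=(q+1)^{-1}\mathrm{pr}_\ell U^{-1}.$$
The filter is invertible because $\sum_\ell\|\theta_\ell\|<1$. The sample depends only on $\varepsilon_{1-q},\dots,\varepsilon_n$. By (F5), the level bound therefore holds for this process even if its noise is not centered or square integrable.

Suppose that exactly $k$ of $Z_{1-q},\dots,Z_n$ equal one, all with indices in $[n-q,0]$. Conditionally on this event, the sample is a stretch from $\mu^{*k}$. The probability of the event is the weight in the assertion. ∎

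Let $\kappa>1$ and take $z=u/(q_n+n)$. The weights converge to $e^{-u}(\rho u)^k/k!$. The term $k=1$ with $u=1$ gives
$$\limsup_n\beta_n(\mu)\le e\alpha/\rho.\tag{6.4}$$

Next let $\mu$ be the law of $(Y_tv_1)$, where $Y_t=Y_{t-1}$ with probability $1/2$ and $Y_t$ is a fresh fair coin otherwise. Each $\mu^{*k}$ is $L^p$-$m$-approximable, takes finitely many values and has autocorrelations $2^{-|h|}\neq 0$. By Corollary 3.1(i), it belongs to $\mathcal H_p$. Fatou's lemma and maximization over $u$ give
$$\inf_{\mu\in\mathcal H_p}\liminf_n\mathrm E_\mu\phi_n\le\alpha/\gamma(\rho).\tag{6.5}$$
For $\kappa\le1$, both bounds are trivial.

### 6.4 Local laws under the null hypothesis

The ergodic decomposition does not respect convolution. It is replaced here by the de Finetti measure of widely separated copies of the path. A related transfer of infinite divisibility to a de Finetti measure appears, for minima, in Brück et al. [5].

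Fix an ultrafilter $\mathcal U$ on $\mathbb N$ that contains all sets of density one. For a stationary law $P$ on $G_I$, the limits on the left of (6.6) below are transforms of consistent laws on the powers of $G_I$. They are unchanged when zero arguments are inserted. They therefore define a random sequence all of whose subsequences have the same law. By Ryll-Nardzewski's theorem [10, Theorem 1.1], such a sequence is conditionally i.i.d. Hence there is a random law $\Lambda$ on $G_I$ with
$$\lim_{t_1\to\mathcal U}\cdots\lim_{t_k\to\mathcal U}\hat P(T^{t_1}x_1+\dots+T^{t_k}x_k)=\mathrm E\prod_{i=1}^k\hat\Lambda(x_i).\tag{6.6}$$
By the Stone–Weierstrass theorem, these moments determine the distribution $D(P)$ of $\Lambda$.

If $I=\mathbb Z\times\mathbb N$, then $G_I=G^{\mathbb Z}$. Its components are called *blocks*, and a subscript $j$ denotes the marginal on block $j$.

**Lemma 6.4.**

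*(i) $D$ preserves finite mixtures, and $D(P)$ is invariant under $T$. If $\Lambda\sim D(P)$ and $\Lambda'\sim D(P')$ are independent, then $\Lambda*\Lambda'\sim D(P*P')$. If $a$ is $G$-additive, then $D(a)=\delta_a$.*

*(ii) If $P$ is invariant under the shift of blocks, then $(\Lambda_j)$ is stationary. If two blocks are independent under $P$, then so are the corresponding $\Lambda_j$.*

*(iii) Let $P=\mathrm E\Pi$ for a random stationary law $\Pi$ whose marginals $\Pi_0,\dots,\Pi_J$ are almost surely weakly mixing. Then $(\Lambda_0,\dots,\Lambda_J)$ has the distribution of $(\Pi_0,\dots,\Pi_J)$.*

**Proof.** Parts (i) and (ii) follow by comparing the moments (6.6), using (6.2) for $D(a)$.

For (iii), let $x$ be arbitrary and let $y$ be supported in one of the blocks $0,\dots,J$. Replace $e_x$ by its conditional expectation, under $\Pi$, given that block. Weak mixing then shows that $|\hat\Pi(x+T^ty)-\hat\Pi(x)\hat\Pi(y)|$ tends to zero in Cesàro mean. So does its expectation, which therefore tends to zero along $\mathcal U$.

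If each $x_i$ is supported in one of these blocks, taking the limits in (6.6) from the inside gives $\mathrm E\prod_i\hat\Pi(x_i)$. These moments determine the joint distribution of the marginals. ∎

The next lemma shows that a local law lies in $\mathcal C$ whenever its transform is as large in modulus as it can be.

**Lemma 6.5.** *Let $\Lambda\sim D(a*\lambda)$ on $G$, with $a$ $G$-additive and $\lambda$ embeddable. Let $N$ be absorbing and $T$-invariant. Put $S(x)=-\log|\hat\Lambda(x)|$, and suppose that $b(x)=\operatorname{ess\,inf}S(x)<\infty$ for $x\in N$. Then, almost surely on*
$$B=\{S(x)=b(x)\text{ for all }x\in N\},$$
*the law $\Lambda$ belongs to $\mathcal C$ if it is stationary and carried by $H^{\mathbb Z}$.*

**Proof.** Assume $\Pr(B)>0$. Write $\Lambda=a*\Lambda'$ with $\Lambda'\sim D(\lambda)$. Then $B$ is the event that $-\log|\hat\Lambda'(x)|$ equals its essential infimum $b'(x)$ for all $x\in N$.

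For each $k$, represent $\Lambda'$ as $\Lambda^1*\dots*\Lambda^k$, with i.i.d. factors corresponding to $e^{-\Psi/k}$. The essential infimum for each factor is $b'(x)/k$. Thus $B$ is almost surely the intersection of the analogous events for the factors. Given $B$, the factors are i.i.d. and satisfy $|\hat\Lambda^i(x)|=e^{-b'(x)/k}$ on $N$. By (F3),
$$1-|\hat\Lambda^i(x)|^2\le C_x/k\qquad\text{for all }x\in\Gamma.$$
In particular, $\hat\Lambda'$ has no zeros on $B$.

Fix $x$ and $y$, and consider
$$\Delta(x,y)=\frac{\hat\Lambda'(x+y)}{\hat\Lambda'(x)\hat\Lambda'(y)}.$$
Given $B$, this is a product of $k$ i.i.d. variables. By (F3), each is within $C/k$ of one for large $k$. The conditional variance of $\Delta(x,y)$ is therefore at most $e^{2C}C^2/k$, and so it is zero.

Outside a null set, the ratio of the transforms of any two realizations in $B$ is consequently multiplicative. It has modulus one on $N$, hence everywhere, so it is a character. On $B$, therefore, $\Lambda'$ is a random translate of one fixed law.

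The same argument applies to $\Lambda^1$. Thus, almost surely on $B$, $\Lambda'$ is a translate of a $k$th convolution power for every $k$. Moreover, $B$ and $D(\lambda)$ are $T$-invariant, so $T\Lambda'=\Lambda'*\delta_h$ for some $h$. If $\Lambda$ is stationary and carried by $H^{\mathbb Z}$, then $\Lambda=\Lambda*\delta_h$, and (F2) gives $h=0$. Lemma 6.2 now applies. ∎

The constants in Theorems 4.1 and 4.2 come from the following inequality. For the structure of finitely dependent infinitely divisible sequences, compare Harrelson and Houdré [8].

**Lemma 6.6.** *Let $(S_j\colon j\in\mathbb Z)$ be a stationary $[0,\infty]$-valued sequence that, for every $k$, is distributed as a sum of $k$ i.i.d. $[0,\infty]$-valued sequences. Suppose that $b=\operatorname{ess\,inf}S_0<\infty$ and that $S_0$ and $S_j$ are independent for $|j|>M$. For $J\ge1$, let $\varrho=(M-J+1)_+/(M+J+1)$. Then*
$$\Pr(b<S_0=\dots=S_J<\infty)\le\gamma(\varrho)+2/J,$$
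*and, for every $s\in(b,\infty)$,*
$$\Pr(S_0=\dots=S_J=s)\le\varrho/e+2/J.$$

**Proof.** *Step 1: Poisson representation.* The Lévy–Khintchine argument is recalled because infinite values are allowed. Let $\nu_k$ be $k$ times the law of a $k$th root. Laplace transforms show that $\nu_k$ is shift invariant and that
$$\int(1-e^{-y_0})\,d\nu_k\le-\log\mathrm Ee^{-S_0}<\infty .$$
A subsequence thus converges vaguely on $[0,\infty]^{\mathbb Z}\setminus\{0\}$ to a shift-invariant $\nu$ satisfying the same bound.

For finitely supported $u\ge0$, the function $1-e^{-\langle u,y\rangle}-\sum_ju_j(1-e^{-y_j})$ is continuous. Its modulus is at most a constant times $\big(\sum_{j\colon u_j>0}(1-e^{-y_j})\big)^2$. Its integrals therefore converge along the subsequence, which gives
$$-\log\mathrm Ee^{-\langle u,S\rangle}=b_0\sum_ju_j+\int(1-e^{-\langle u,y\rangle})\,d\nu(y)$$
for some $b_0\ge0$. Hence one may take $S_j=b_0+\sum_yy_j$, summed over a Poisson process with intensity $\nu$.

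Independence gives $\int(1-e^{-y_0})(1-e^{-y_j})\,d\nu=0$ for $|j|>M$. So $\nu$-almost every $y$ has a first and a last nonzero index, at distance at most $M$.

*Step 2: points that start or end in the window.* Call $y$ *entering* if its first nonzero index lies in $\{1,\dots,J\}$, and *leaving* if its last lies in $\{0,\dots,J-1\}$. Let $\mathcal E=\{S_0=\dots=S_J<\infty\}$.

Let $W$ count the entering points with $\max_jy_j>\delta$. Each possible first index carries the same finite intensity $r$ of such points, so $W$ is Poisson with mean $Jr$.

Suppose that adding an entering point $y$ to a configuration with sums $S_j$ produces $\mathcal E$. Since $y_0=0$, necessarily $y_j=S_0-S_j$ for $0\le j\le J$. The configuration therefore determines the first nonzero index of $y$, and the set of such $y$ with maximum above $\delta$ has intensity at most $r$. The Mecke formula [13, Theorem 4.1] states that
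$$\mathrm E\sum_{y\in\omega}f(y,\omega)=\mathrm E\int f(y,\omega+\delta_y)\,d\nu(y).$$
Applied with $f=1_{\mathcal E}/W$ on the points counted by $W$, it yields
$$\Pr(\mathcal E,\ W\ge1)\le r\,\mathrm E\frac1{W+1}\le\frac1J.$$
Let $\delta\downarrow0$, and argue symmetrically for leaving points. The part of $\mathcal E$ on which some point enters or leaves has probability at most $2/J$.

*Step 3: covering points.* Let $\mathcal E_0$ be the event that no point enters or leaves. Let $r_l$ be the intensity of points with first nonzero index $0$ and last nonzero index $l$. If $\sum_lr_l=\infty$, then $\Pr(\mathcal E_0)=0$ and the proof is complete. Otherwise $b_0=b$.

On $\mathcal E_0$, the only points contributing to $S_0$ are *covering*, meaning that the first index is at most $0$ and the last is at least $J$. Their intensity is
$$u=\sum_{l=J}^M(l-J+1)r_l .$$
If $\varrho=0$, then $u=0$ and $S_0=b$ on $\mathcal E_0$, so assume $\varrho>0$. The intensity $v$ of entering or leaving points satisfies
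$$v\ge2J\sum_{l=J}^Mr_l\ge u(1-\varrho)/\varrho.$$
Hence $\Pr(\mathcal E_0,\ S_0>b)\le e^{-v}(1-e^{-u})\le\gamma(\varrho)$, which proves the first bound.

Let $u'\le u$ be the intensity of covering points with $y_0>0$. Let $p_k$ be the probability that $k$ independent such points satisfy $\sum y_0=s-b$. A random walk with positive steps visits $s-b$ at most once, so $\sum_{k\ge1}p_k\le1$. Therefore
$$\Pr(\mathcal E_0,\ S_0=s)=e^{-v-u'}\sum_{k\ge1}\frac{u'^k}{k!}p_k\le\sup_{k\ge1}e^{-u'/\varrho}\frac{u'^k}{k!}\le\sup_{k\ge1}\varrho^k\frac{k^ke^{-k}}{k!}=\frac\varrho e.\qquad∎$$

### 6.5 Construction of the tests

For $x\in\Gamma$, let $r_x=\max\{|t|\colon x_t\ne0\}$, with $r_0=0$, and let $w(x)=1+r_x+\sum_t\|x_t\|$. Choose $c_x>0$ with $\sum_xc_xw(x)<\infty$. Convergence of laws on $G$ is metrized by
$$d(\mu,\mu')=\sum_xc_x|\hat\mu(x)-\hat\mu'(x)|.$$

Fix $J\ge1$ and let $h=\lfloor n/(J+1)\rfloor$. With $X^\circ$ the sample extended by zeros, define the empirical laws
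$$\Pi_{n,j}=\frac1h\sum_{t=1}^h\delta_{T^{jh+t}X^\circ},\qquad j=0,\dots,J.$$
Using the whole path in place of $X^\circ$ changes $\hat\Pi_{n,j}(x)$ by at most $4w(x)/h$. For a set of laws $\mathcal A$, a constant $K$ and a sequence $\eta_n\to0$, let
$$R_n=\Big\{\inf_{\mu\in\mathcal A}\max_jd(\Pi_{n,j},\mu)\le\eta_n\Big\}\cap\Big\{\#\{1\le t\le n\colon\|X_t\|\le K\}\ge n/2\Big\}.$$
Put $M=\lfloor\kappa(J+1)\rfloor$ and $\rho_J=(M-J+1)_+/(M+J+1)$. Then $\rho_J\to\rho$ as $J\to\infty$.

**Proposition 6.7.** *Let $\mathcal A$ be a $d$-compact set of stationary weakly mixing laws on $H^{\mathbb Z}$ that is disjoint from $\mathcal C$. Suppose that $\|X_0\|$ is bounded in probability uniformly over $\mathcal A$. Then*
$$\limsup_{n\to\infty}\sup_{P\in\mathcal M_{q_n}}P(R_n)\le\gamma(\rho_J)+2/J.$$
*If $\mathcal A$ has one element, $\gamma(\rho_J)$ may be replaced by $\rho_J/e$.*

**Proof.** Suppose that $P_n(R_n)\to c>0$ along a subsequence, where $P_n\in\mathcal M_{q_n}$. By stationarity, $P_n(\|X_0\|\le K)\ge c/3$ eventually.

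Consider the process $\tilde X_t=(X_{t+jh})_{j\in\mathbb Z}$. Its $j$th block is $\sum_\ell\theta_{\ell+jh}\varepsilon_{t-\ell}$, where $\theta_0$ is the identity and $\theta_\ell=0$ outside $0,\dots,q_n$. Along a further subsequence, its law converges on $G^{\mathbb Z}$ to some $\tilde P$. Lemma 6.1 gives $\tilde P=a*\lambda$.

The law $\tilde P$ is invariant under the shift of blocks. Blocks at distance greater than $M$ are independent, since $(M+1)h-q_n\to\infty$. Let $\Lambda\sim D(\tilde P)$.

By compactness, the pair $\big(h^{-1}\sum_{t=1}^h\delta_{T^t\tilde X},\,1_{R_n}\big)$ may be assumed to converge in distribution to some $(\Pi,Z)$. Then $\Pi$ is stationary, $\mathrm E\Pi=\tilde P$ and $\Pr(Z=1)=c$. On $\{Z=1\}$, one has $\Pi_0=\dots=\Pi_J\in\mathcal A$. Split $\tilde P$ into a mixture according to the value of $Z$. Lemma 6.4(i) and (iii) then give
$$\Pr(\Lambda_0=\dots=\Lambda_J\in\mathcal A)\ge c.\tag{6.7}$$

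Let $N=\{x\colon\hat\mu(x)\ne0\text{ for all }\mu\in\mathcal A\}$. This set is $T$-invariant. It is absorbing because $\hat\mu(x/k)\to1$ uniformly over $\mathcal A$. Put $S_j(x)=-\log|\hat\Lambda_j(x)|$ and $b(x)=\operatorname{ess\,inf}S_0(x)$. By (6.7), $b(x)<\infty$ on $N$.

Apply Lemma 6.5 to block $0$. Since $\mathcal A\cap\mathcal C=\emptyset$, almost surely on the event in (6.7) there is an $x\in N$ with $S_0(x)>b(x)$.

For finite $N'\subset N$, let $S_j^{N'}=\sum_{x\in N'}S_j(x)$. By Lemma 6.4, this sequence is stationary, and its terms at distance greater than $M$ are independent. For every $k$, $\Lambda$ is distributed as the convolution of $a$ with $k$ i.i.d. random laws. Hence $S^{N'}$ is a nonnegative deterministic sequence plus a sum of $k$ i.i.d. nonnegative sequences, and Lemma 6.6 applies to it.

The essential infimum of $S_0^{N'}$ is $b^{N'}=\sum_{x\in N'}b(x)$. Indeed, subadditivity of $y\mapsto1-e^{-uy}$, applied to the $k$th roots with $k\to\infty$, gives
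$$-\log\mathrm Ee^{-uS_0^{N'}}\le-\sum_{x\in N'}\log\mathrm Ee^{-uS_0(x)}.$$
Dividing by $u$ and letting $u\to\infty$ shows that the essential infimum is at most $b^{N'}$. The reverse inequality is trivial.

As $N'\uparrow N$, the events $\{S_0^{N'}>b^{N'}\}$ increase and almost surely cover the event in (6.7). On that event, $S_0^{N'}=\dots=S_J^{N'}<\infty$. The first bound of Lemma 6.6 gives $c\le\gamma(\rho_J)+2/J$. If $\mathcal A=\{\mu\}$, the common value is the constant $-\sum_{x\in N'}\log|\hat\mu(x)|$, and the second bound applies. ∎

For any events $R_n$, put $s_n=\sup_{P\in\mathcal M_{q_n}}P(R_n)$. The test
$$\phi_n=\min\{1,\alpha/s_n\}\,1_{R_n}\tag{6.8}$$
has level $\alpha$ for every $n$.

**Proof of Theorem 4.1.** Take $\mathcal A=\{\mu\}$ and choose $K$ with $\mu(\|X_0\|\le K)>1/2$. For each $J$, the ergodic theorem provides $\eta_n\to0$ such that $\mu(R_n)\to1$. Let $J$ tend to infinity slowly with $n$. Proposition 6.7 then gives events with $\mu(R_n)\to1$ and $\limsup_ns_n\le\rho/e$. The tests (6.8) have limiting power at least $\min\{1,e\alpha/\rho\}$. Together with (6.4), this proves the theorem. ∎

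**Proof of Theorem 4.2.** In view of (6.5) and $\mathcal H_p\subset\mathcal H_1$, it remains to construct tests for $p=1$.

Let $\mathcal W_k$ be the set of stationary laws on $H^{\mathbb Z}$ with $\mathrm E\|X_0\|\le k$ and
$$\sum_{t\ge0}|\hat\mu(x+T^ty)-\hat\mu(x)\hat\mu(y)|\le k(w(x)+w(y)),\qquad x,y\in\Gamma.\tag{6.9}$$
These laws are mixing. The set $\mathcal W_k$ is $d$-compact, because it is tight on $\mathbb R^{\mathbb Z\times\mathbb N}$ and both bounds pass to limits by Fatou's lemma.

Every $L^1$-$m$-approximable law belongs to some $\mathcal W_k$. To see this, let $t>r_x+r_y$. In $e_y(T^tX)$, replace all $\xi_s$ with $s\le r_x$ by independent copies. The result is independent of $e_x(X)$, so the $t$th term in (6.9) is at most
$$\sum_s\|y_s\|\,\mathrm E\|X_0-X_0^{(t+s-r_x)}\|.$$
Each of the other $r_x+r_y+1$ terms is at most $2$. Summation gives (6.9) for large $k$.

Next, $\mathcal C\cap\mathcal W_k$ is $d$-closed. Suppose that $\mu_m$ in this set converge to $\mu\in\mathcal W_k$. By Theorem 3.1, there are FMA laws $P_m$ with $d(P_m,\mu_m)\le1/m$ and $P_m(\|X_0\|\le3k)\ge1/2$. Lemmas 6.1 and 6.2 give $\mu\in\mathcal C$.

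It follows that the sets
$$\mathcal A_k=\bigcup_{i\le k}\{\mu\in\mathcal W_i\colon d(\mu,\mathcal C\cap\mathcal W_i)\ge1/k\}$$
increase, satisfy the assumptions of Proposition 6.7, and together cover $\mathcal H_1$.

Let $R_{n,k}$ be the event $R_n$ with $\mathcal A=\mathcal A_k$, $J=k$, $K=k^2$ and $\eta_n=n^{-1/4}$. By (6.9) with $y=-x$, one has $\mathrm E_\mu d(\Pi_{n,j},\mu)\le C_kn^{-1/2}$ uniformly over $\mathcal W_k$. Markov's inequality, applied to both conditions in $R_{n,k}$, and Proposition 6.7 give
$$\liminf_n\inf_{\mu\in\mathcal A_k}\mu(R_{n,k})\ge1-\frac2k,\qquad\limsup_n\sup_{P\in\mathcal M_{q_n}}P(R_{n,k})\le\gamma(\rho_k)+\frac2k.$$
Choose $k_n\to\infty$ slowly enough and put $R_n=R_{n,k_n}$. Then $\mu(R_n)\to1$ for every $\mu\in\mathcal H_1$, while $\limsup_ns_n\le\gamma(\rho)$. The tests (6.8) attain the asserted power. ∎
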